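# Eluder dimension: anchor it!

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhtiari et al. bound the regret of model-free reinforcement learning by an eluder dimension restricted to small scales. We show that for logistic models this dimension can be exponential in the parameter norm at any prescribed scale, so the curvature parameter $\kappa$ remains in their leading term. We strengthen their theorem by a second localisation, which anchors Bellman backups to the optimal action-value function. Under Bellman completeness, this gives first-order bounds with a $\kappa$-free leading term. The additive term scales with $\sqrt\kappa$ for logistic models, which is optimal, and is free of $\kappa$ for Poisson models.

## 1 Introduction

A first-order regret bound for episodic reinforcement learning has the shape
$$R_n\lesssim\sqrt{nv^\star\,\Gamma}+\Gamma',$$
where $v^\star$ is the optimal expected cost of an episode. For logistic and Poisson models with parameters of norm at most $S$, the gain from a small $v^\star$ can be lost if $\Gamma$ grows with the inverse curvature $\kappa\asymp e^S$.

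Bakhtiari et al. [1] remove $\kappa$ from $\Gamma$ for bandits by restricting the eluder dimension to small scales. Their reinforcement learning theorem applies the same restriction to a dimension defined on occupancy measures, but they do not estimate that dimension for any model.

There are two obstacles to doing so. A large error at a rare state becomes a small error after averaging. Moreover, the regression target is a Bellman backup that changes between episodes, so the curvature at old data changes too. We overcome both and obtain the following results.

1. *A stronger general theorem.* Our regret bound is the minimum of the bound of [1] and a bound in a new, anchored eluder dimension (Theorem 1).
2. *Failure of localisation by scale.* The leading term in [1] can be of order at least $\kappa^{1/4}\sqrt n/S$ for logistic models, for every choice of the localisation scale (Proposition 2).
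3. *Generalised linear models.* At small scales, the anchored dimension is $\tilde O(d)$ for every self-concordant link (Proposition 3). For the logistic and Poisson models our leading term is $\tilde O(Hd\sqrt{nv^\star})$ (Theorem 4).
4. *The additive term.* It has no $\kappa$ for the Poisson model. For the logistic model we determine it up to polynomial factors, for all $d\ge3$ and $S\ge4$ (Theorems 4 and 5).

### 1.1 Related work

*Small-cost reinforcement learning.* The closest work is [1], which builds on the eluder dimension [2, 3], GOLF [4] and the triangle condition [5]. The earlier small-cost bounds of [6, 7] use global eluder dimensions. For generalised linear value functions, [8] assumes a closure property stronger than completeness and pays for the curvature in the leading term.

*Removing the curvature.* Leading terms free of $\kappa$ are known for logistic bandits [9, 10], for preference-based bandits with general classes [11], and for multinomial logistic transition models [12, 13]. Each of these regresses on one fixed true function, and the general bounds retain an additive term at least linear in $\kappa$.

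*Techniques.* Pointwise optimism over a version space was used for deterministic systems in [14]. Recursions losing a factor $1+1/H$ per stage come from [15], and our discarding of small errors resembles clipping [16]. We combine two action rules by regret balancing [17]. Our loss condition follows [18, 19]. Lemma 11 borrows a Cauchy–Schwarz step from Arıkan's guessing inequality [20]. Our lower bounds adapt the constructions of [21, 1].

## 2 Background on generalised linear models & loss functions

We write $\lesssim$ for inequality up to a universal constant, and $\mathbb B^d$ for the Euclidean unit ball. The triangular discrimination $\Delta(p,q)=(p-q)^2/(p+q)$, with $\Delta(0,0)=0$, satisfies
$$(\sqrt p-\sqrt q)^2\le\Delta(p,q)\le2(\sqrt p-\sqrt q)^2 .$$

A link $\mu$, mapping an interval into $[0,1]$, and a loss $\ell$ form a *regular pair* if, for some $L>0$ and $\kappa,M\ge1$,
$$1/\kappa\le\dot\mu\le L,\qquad|\ddot\mu|\le M\dot\mu,\qquad\partial_u\ell(y,\mu(u))=\mu(u)-y .$$
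Our two examples both have $\kappa\asymp e^S$.

- The *logistic* pair is $\mu(u)=1/(1+e^{-u})$ on $[-S,S]$, with $\ell(y,p)=-y\log p-(1-y)\log(1-p)$.
- The *Poisson* pair is $\mu(u)=e^u$ on $[-S,0]$, with $\ell(y,p)=p-y\log p$.

For the logistic model, the role of $\kappa$ will be taken by
$$K(d,S)=1/\mathbb E e^{-SY},\qquad Y\sim\mathrm{Beta}(d/2,d/2).$$
Appendix E shows that for $d\ge2$,
$$(1+S/d)^{d/2}\le K(d,S)\le\min\{e^{S/2},\,(e+eS/d)^{d/2}\}.\tag{1}$$
Thus $K\lesssim\sqrt\kappa$, with $K\asymp\sqrt\kappa$ when $d\ge S^2$.

## 3 Reinforcement learning with bounded costs and the algorithm

We consider an MDP with horizon $H$, initial state $s_1$, and unknown costs $c_h\ge0$ and kernels $P_h$. We write $x$ for a state-action pair. A policy $\pi$ has value functions $q_h^\pi,v_h^\pi$ and state-action occupancy measures $\nu_h^\pi$.

In episode $t$, the learner plays $\pi^t$, visits $X_h^t=(S_h^t,A_h^t)$ and incurs total cost $Z_t$. With $v^t=v_1^{\pi^t}(s_1)$ and $v^\star=v_1^\star(s_1)$, the regret is $R_n=\sum_{t\le n}(v^t-v^\star)$.

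Let $\mathcal F,\mathcal G$ be classes of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions, with $f_{H+1}=0$. Put $f_h^\wedge(s)=\min_af_h(s,a)$ and
$$(\mathcal B_hv)(x)=\int1\wedge(c_h(x)+v(s'))\,P_h(ds'\mid x),\qquad(\mathcal Tf)_h=\mathcal B_hf_{h+1}^\wedge .$$
We assume throughout that the minima defining policies are attained and that envelopes are measurable.

**Assumption 1** (Bounded costs, realisability, completeness). From any stage and pair, the remaining costs sum to at most one. Also, $q^\star\in\mathcal F$ and $\mathcal T\mathcal F\subset\mathcal G$.

It follows that $\mathcal Tq^\star=q^\star$ and
$$q_h^\pi=\mathcal B_hv_{h+1}^\pi,\qquad\mathcal B_hv-\mathcal B_hv'\le P_h(v-v')_+ .\tag{2}$$
Define the response and the excess loss by
$$y_h^f(x,s')=1\wedge(c_h(x)+f_{h+1}^\wedge(s')),\qquad\phi_h^{f,g}=\ell(y_h^f,g_h)-\ell(y_h^f,(\mathcal Tf)_h).$$

**Assumption 2** (Loss). There are $\tau,\gamma>0$ and $[0,\tau]$-valued functions $\psi_h^f$ such that, for all $f\in\mathcal F$, $g\in\mathcal G$, $h$ and $x$, with $S'\sim P_h(\cdot\mid x)$:

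1. $\mathbb E\exp\{-\phi_h^{f,f}(x,S')/\tau\}\le\exp\{-\psi_h^f(x)/(2\tau)\}$;
2. $\mathbb E\exp\{-\phi_h^{q^\star,g}(x,S')/\tau\}\le1$;
3. $\Delta(f_h(x),(\mathcal Tf)_h(x))\le\gamma\psi_h^f(x)$.

Let $N$ bound, for each $h$, the uniform $1/n$-covering number of
$$\Phi_h=\{\phi_h^{f,f}:f\in\mathcal F\}\cup\{\phi_h^{q^\star,g}:g\in\mathcal G\}.$$

**Remark** (Relation to [1]). Their boundedness, variance and triangle conditions, with constants $b,c,\gamma$, imply items 1 and 3. Here $\tau=b+c$ and $\psi_h^f$ is the expected excess loss (Appendix A).

Item 2 and the second part of $\Phi_h$ keep $q^\star$ in the confidence set. The proof in [1] treats that inclusion as deterministic. An empirical minimiser over $\mathcal G$ can fit better than $q^\star$, however, so that proof also needs such a condition. Nothing is added when $\mathcal F$ is a product over stages and $\mathcal G\subset\mathcal F$.

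We truncate inside $\mathcal T$ so that $\mathcal Tf$ is the mean response. Theorem 1 holds equally for the untruncated operator of [1], which also satisfies (2).

**Algorithm 1** (Balanced $\ell$-GOLF). Set $\mathcal F^0=\mathcal F$. Keep a *global* and a *pointwise* ledger, both initially zero. In episode $t$:

1. With $\mathcal L_h^t(f,g)=\sum_{i<t}\ell(y_h^f(X_h^i,S_{h+1}^i),g_h(X_h^i))$, let
$$\mathcal F^t=\Big\{f\in\mathcal F^{t-1}:\mathcal L_h^t(f,f)\le\inf_{g\in\mathcal G}\mathcal L_h^t(f,g)+\beta\ \text{ for all }h\Big\}.$$
2. Let $\underline q_h^t=\inf_{f\in\mathcal F^t}f_h$ and $o_t=\min_a\underline q_1^t(s_1,a)$.
3. Use the rule whose ledger is smaller. The global rule plays greedily for some $f^t\in\arg\min_{f\in\mathcal F^t}f_1^\wedge(s_1)$. The pointwise rule plays greedily for $\underline q^t$.
4. Add $Z_t-o_t$ to the ledger of the rule used.

If $\mathcal F^t$ is empty, the algorithm acts arbitrarily. The global rule is that of $\ell$-GOLF.

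## 4 The anchored eluder dimension & first-order regret bounds

Let $\dim_h^{\rm occ}(\omega)$ be the greatest length of a sequence $\nu_1,\nu_2,\dots$ of stage-$h$ occupancy measures of policies greedy for members of $\mathcal F$, for which there are $f^j\in\mathcal F$ with
$$\sum_{i<j}\int\psi_h^{f^j}d\nu_i\le\omega<\int\psi_h^{f^j}d\nu_j\qquad\text{for all }j.$$
This is the dimension used in [1]. Ours is defined on state-action pairs, and it constrains the backups of the witnesses.

**Definition** (Anchored eluder dimension). Let $\dim_h^{\rm anc}(\omega)$ be the greatest length of a sequence of pairs $x_1,x_2,\dots$ for which there are $f^j\in\mathcal F$ satisfying, for all $j$,
$$\sum_{i<j}\psi_h^{f^j}(x_i)\le\omega<\psi_h^{f^j}(x_j),\qquad\max_{i\le j}\Big|\sqrt{(\mathcal Tf^j)_h(x_i)}-\sqrt{q_h^\star(x_i)}\Big|\le8H\sqrt{\gamma\omega}.$$

The anchor tightens as $\omega$ decreases. We can impose it because a Bellman error smaller than $1/(2H)$ times the uncertainty inherited from later stages only inflates that uncertainty by a factor $1+1/H$. All other errors occur where the backups are already close to $q^\star$.

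**Theorem 1** (Regret bound). Suppose Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$ and $n\ge1$, and put
$$\beta=2+\tau\log(4HN/\delta),\qquad\iota=\log(12/\delta).$$
For $\bullet\in\{\mathrm{occ},\mathrm{anc}\}$ and $\sigma\in[1/n,\tau]$, define
$$\Gamma_\bullet^\sigma=\iota+\gamma H+\gamma\beta\log(1+n\sigma)\sum_h\max_{\omega\in[1/n,\sigma]}\dim_h^\bullet(\omega),$$
$$T_{\rm occ}^\sigma=\sum_h\frac{\dim_h^{\rm occ}(\sigma)}{\sigma},\qquad T_{\rm anc}^\sigma=\sum_h\sum_{j\ge0}\frac{\dim_h^{\rm anc}(2^j\sigma)}{2^j\sigma}.$$
With probability at least $1-\delta$, Algorithm 1 satisfies
$$R_n\lesssim\min_{\bullet\in\{\mathrm{occ},\mathrm{anc}\}}\ \inf_{\sigma\in[1/n,\tau]}\Big\{\sqrt{Hnv^\star\Gamma_\bullet^\sigma}+H\Gamma_\bullet^\sigma+\beta T_\bullet^\sigma\Big\}.$$

The proof is in Appendix C. The occupancy branch recovers the bound of [1], up to a universal constant and the summand $\iota$. That summand is absorbed whenever $\gamma\tau\ge1$ and the dimension is nonzero. We next show that the anchored branch can be exponentially smaller.

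### 4.1 Why a new dimension is needed: a lower bound for occupancy measures

**Assumption 3** (Generalised linear model). The pair $(\mu,\ell)$ is regular and $S\ge1$. There are features $\xi_h(x)\in\mathbb B^d$ such that each $f_h$, for $f\in\mathcal F\cup\mathcal G$, equals $\mu(\langle\xi_h(\cdot),\theta\rangle)$ for some $\theta\in S\mathbb B^d$.

**Proposition 2.** Let $d\ge3$, $S\ge4$ and $\omega\in(0,1/8]$. There is a logistic model satisfying Assumptions 1 and 3, with $H=2$ and $v^\star\ge1/4$, whose expected excess losses have
$$\dim_2^{\rm occ}(\omega)\ge K(d,S)/(16S^2).$$

The proof is in Appendix E. Take $\omega=1/n$ and $d\ge S^2$. The leading term of [1] is then at least of order $\kappa^{1/4}\sqrt n/S$, whichever $\sigma$ is chosen.

### 4.2 Regret upper bounds for generalised linear models

**Proposition 3.** Suppose Assumptions 1–3 hold with $\psi_h^f$ the expected excess loss. Then
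$$\dim_h^{\rm anc}(\omega)\lesssim d\log(e+S^2L/\omega)\qquad\text{for }\ \omega\le\sigma_0:=\min\Big\{\frac1{2\kappa M^2},\frac1{\gamma(16H\kappa M)^2}\Big\}.$$
For all other $\omega$, the same bound holds with an extra factor $\kappa L$.

Take $\sigma=\sigma_0\wedge\tau$ and $n\ge1/\sigma$ in Theorem 1. For every regular link, the dimension in the leading term is then $\tilde O(Hd)$, and $T_{\rm anc}^\sigma$ is polynomial in $\kappa$. For our two examples, the argument behind Theorem 1 gives sharper additive terms.

**Theorem 4** (Poisson and logistic models). Suppose Assumptions 1 and 3 hold. Let $\Lambda=\log(e+SHn)$, and run Algorithm 1 with
$$\beta=2+6d\log(1+8S^2n)+2\log(4H/\delta).$$
With probability at least $1-\delta$,
$$R_n\lesssim H\Lambda\sqrt{nv^\star d\beta}+\Lambda^2d\beta\cdot\begin{cases}H^2&\text{for the Poisson pair,}\\ H^6S^3K(d,S)&\text{for the logistic pair.}\end{cases}$$

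Both results are proved in Appendix D.

### 4.3 Discussion of the additive term

The Poisson bound depends on $S$ only logarithmically. No such bound is possible for the logistic model.

**Theorem 5** (Lower bound). Let $d\ge3$ and $S\ge4$. There is a family of two-stage MDPs, sharing one logistic model that satisfies Assumptions 1 and 3, with the following property. For every algorithm and every $n$, some member of the family has, with probability at least $1/2$,
$$R_n\ge\tfrac15\min\{n,\lfloor K(d,S)/(8S)\rfloor\}.$$

The proof is in Appendix E. Regret is thus linear for about $K/S$ episodes. The additive term of Theorem 4 is therefore optimal up to factors polynomial in $d$, $S$, $H$ and the logarithms.

## 5 Conclusion

Anchoring the backups gives first-order bounds under Bellman completeness with a $\kappa$-free leading term, which restricting the scale of the occupancy dimension does not. We have not optimised the powers of $H$ and $S$. We make no claim of computational efficiency, and we do not know whether the global rule alone attains Theorem 4.

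# Appendices

## A Concentration & analysis of the loss functions

**Lemma 6.** With probability at least $1-\delta/2$, for all $t\le n$ we have $q^\star\in\mathcal F^t$ and, for all $h$ and $f\in\mathcal F^t$,
$$\sum_{i<t}\psi_h^f(X_h^i)\le6\beta,\qquad\sum_{i<t}\int\psi_h^f\,d\nu_h^{\pi^i}\le6\beta .$$

*Proof.* Fix $h$ and write $O_i=(X_h^i,S_{h+1}^i)$. Let $\mathbb E_i$ condition on the history, either up to $X_h^i$ or up to the start of episode $i$. Put $a_i(\phi)=-\tau\log\mathbb E_ie^{-\phi(O_i)/\tau}$.

The process $\exp\{\sum_{i<t}(a_i(\phi)-\phi(O_i))/\tau\}$ is a mean-one martingale, and $a_i$ is $1$-Lipschitz in the uniform norm. Apply Ville's inequality to each element of a cover, for every $h$ and both conditionings. With probability at least $1-\delta/2$,
$$\sum_{i<t}a_i(\phi)\le\sum_{i<t}\phi(O_i)+\beta\qquad\text{for all }\phi\in\Phi_h,\ t\le n .$$
For $\phi=\phi_h^{q^\star,g}$ the left side is nonnegative, so $q^\star$ passes every test. For $f\in\mathcal F^t$ and $\phi=\phi_h^{f,f}$, the right side is at most $2\beta$, because $\mathcal Tf\in\mathcal G$. Finally, since $\psi_h^f\le\tau$,
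$$a_i(\phi_h^{f,f})\ge\tau\,\mathbb E_i\big[1-e^{-\psi_h^f(X_h^i)/(2\tau)}\big]\ge\tfrac13\mathbb E_i\psi_h^f(X_h^i).\qquad\square$$

We also use a form of Freedman's inequality. Let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Fix a sign and $\lambda\in(0,1]$. With probability at least $1-\delta/12$, for all $k$,
$$\pm\sum_{t\le k}(Y_t-\bar Y_t)\le\lambda\sum_{t\le k}\bar Y_t+\iota/\lambda .\tag{3}$$
This follows from Ville's inequality and $e^u\le1+u+u^2$ for $u\le1$. We invoke (3) at most six times, and work on the intersection of those events with that of Lemma 6.

*The conditions of [1].* Suppose $|\phi|\le b$ and $\operatorname{Var}\phi\le c\bar\phi$, where $\bar\phi=\mathbb E\phi$. With $\lambda=1/(b+c)$, Bernstein's moment bound gives
$$\log\mathbb Ee^{\lambda(\bar\phi-\phi)}\le\frac{\lambda^2c\bar\phi}{2(1-2b\lambda/3)}\le\frac{\lambda\bar\phi}2 .$$
This is item 1 of Assumption 2.

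*The two examples.* Let $y\in[0,1]$ have mean $q$, and let $\phi=\ell(y,p)-\ell(y,q)$. By convexity, $\mathbb Ee^{-\phi/2}$ is largest for Bernoulli $y$. Evaluating it and using $1+u\le e^u$ gives $\mathbb Ee^{-\phi/2}\le e^{-\psi/2}$, where
$$\psi=\begin{cases}(\sqrt p-\sqrt q)^2&\text{(Poisson)},\\ (\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2&\text{(logistic)}.\end{cases}\tag{4}$$
So Assumption 2 holds with these $\psi$ and $\tau=\gamma=2$.

The function $\phi_h^{f,g}$ is determined by the parameters of $f_{h+1}$, $(\mathcal Tf)_h$ and $g_h$. Moving each by at most $\varepsilon$ changes it by at most $(2S+2)\varepsilon\le4S\varepsilon$. A volume bound on a maximal $1/(4Sn)$-separated set of such triples permits $N=(1+8S^2n)^{3d}$. This gives the width in Theorem 4.

## B Counting lemmas

The first two lemmas are standard eluder arguments [2].

**Lemma 7.** Suppose $a_{ij}\ge0$ and $\sum_{i<j}a_{ij}\le B$ for all $j$. For any $\omega>0$, the indices split into at most $1+B/\omega$ classes, within each of which $\sum_{i<j}a_{ij}\le\omega$.

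*Proof.* Use $\lfloor B/\omega\rfloor+1$ classes. Place each $j$ in turn into a class minimising the sum of $a_{ij}$ over its current members. $\square$

For $a,b\ge1$ and $x\ge0$, the bound $\log(1+bx)\le\log(2ab)+x/(2a)$ shows that
$$x\le a\log(1+bx)\ \Longrightarrow\ x\le2a\log(2ab).\tag{5}$$

**Lemma 8.** Let $\xi_j\in\mathbb B^d$ and $\|\eta_j\|\le R$ for $j\le k$. Suppose that, for all $j$,
$$|\langle\xi_j,\eta_j\rangle|\ge\varepsilon,\qquad\sum_{i<j}\min\{\varepsilon^2,\langle\xi_i,\eta_j\rangle^2\}\le A\varepsilon^2 .$$
Then $k\lesssim(1+A)d\log(e+R/\varepsilon)$.

*Proof.* Apply Lemma 7 at level $\varepsilon^2/2$. Within a class the truncation is inactive. Re-index a class of size $m$, and set $V_j=(\varepsilon/R)^2I+\sum_{i\le j}\xi_i\xi_i^\top$. Then $\|\eta_j\|_{V_{j-1}}^2\le2\varepsilon^2$, so $\|\xi_j\|_{V_{j-1}^{-1}}^2\ge1/2$. Comparing determinant and trace gives $(3/2)^m\le(1+mR^2/(d\varepsilon^2))^d$. Now use (5). $\square$

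**Lemma 9.** Let $k\le n$ and $B\ge1$. For $j\le k$, let $p_j\in[0,1]$, $\xi_j\in\mathbb B^d$ and $\|\eta_j\|\le2S$. Put $z_{ij}=1\wedge|\langle\xi_i,\eta_j\rangle|$. If $\sum_{i<j}p_iz_{ij}^2\le B$ for all $j$, then
$$\sum_jp_jz_{jj}\lesssim1+\Lambda\Big(dB\sum_jp_j\Big)^{1/2}.$$

*Proof.* Indices with $p_j\le1/n$ contribute at most one, as do the parts of the $z_{jj}$ below $1/n$. Split the other indices into $O(\Lambda)$ groups of the form $p_j\in(p/2,p]$, with $p\le1$.

Consider a group of size $n_p$. For $\varepsilon\in[1/n,1]$, Lemma 8 bounds the number of its indices with $z_{jj}>\varepsilon$ by $O(dB\Lambda/(p\varepsilon^2))$. Since $\int_0^\infty\min\{n_p,a/\varepsilon^2\}\,d\varepsilon=2\sqrt{n_pa}$, the group contributes $O(\sqrt{n_pp\,dB\Lambda})$. Sum over groups using Cauchy–Schwarz. $\square$

## C Proof of the regret bound, Theorem 1

Let $V=\sum_tv^t=nv^\star+R_n$. Let $Q_{\rm g}$ and $Q_{\rm p}$ be the sums of $v^t-o_t$ over the episodes using the global and the pointwise rule, respectively. Every summand is nonnegative, since $o_t\le v^\star$.

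### C.1 Balancing

Put $\lambda=\min\{1/6,\sqrt{\iota/(nv^\star)}\}$, $m=\lambda V+\iota/\lambda$ and $Q=Q_{\rm g}\wedge Q_{\rm p}$. Apply (3) to the costs incurred under each rule. The ledger of the rule attaining $Q$ then never exceeds $Q+m$. The other ledger changes only when it is the smaller one, so it never exceeds $Q+m+1$.

A third application of (3) gives
$$R_n\le\sum_t(v^t-o_t)\le\sum_t(Z_t-o_t)+m\le2Q+3m+1 .$$
Since $3\lambda R_n\le R_n/2$,
$$R_n\lesssim Q_{\rm g}\wedge Q_{\rm p}+\sqrt{nv^\star\iota}+\iota .\tag{6}$$

### C.2 The global rule

Fix an episode using this rule, and write $f=f^t$ and $\pi=\pi^t$. Let $u_h=(q_h^\pi-f_h)_+$ and $m_h=q_h^\pi\wedge(\mathcal Tf)_h$. By (2) and greediness,
$$u_h(x)\le\mathbb E_\pi[u_{h+1}(X_{h+1})\mid X_h=x]+(m_h-f_h)_+(x).$$
Item 3 of Assumption 2 gives
$$(m_h-f_h)_+\le2\sqrt{m_h}\,\big|\sqrt{(\mathcal Tf)_h}-\sqrt{f_h}\big|\le2\sqrt{\gamma q_h^\pi\psi_h^f}.$$
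Unroll the recursion, and use Cauchy–Schwarz and $\mathbb E_\pi q_h^\pi(X_h)\le v^t$. This yields
$$v^t-o_t\le2\sum_h\sqrt{\gamma v^tI_h^t},\qquad I_h^t=\int\psi_h^{f^t}d\nu_h^{\pi^t}.$$

Note that $\tau\le\beta$. For $\omega\le\tau$, Lemmas 6 and 7 show that at most $7\beta\dim_h^{\rm occ}(\omega)/\omega$ of these episodes have $I_h^t>\omega$. Thus at most $7\beta T_{\rm occ}^\sigma$ of them have some $I_h^t>\sigma$, and each contributes at most one to $Q_{\rm g}$.

For the rest, sum over the ranges $(\omega,2\omega]$ with $\omega=\sigma/2,\sigma/4,\dots$ and $\omega\ge1/n$. Values not covered are below $2/n$. This gives $\gamma\sum_{t,h}I_h^t\lesssim\Gamma_{\rm occ}^\sigma$ over those episodes. By Cauchy–Schwarz,
$$Q_{\rm g}\lesssim\sqrt{HV\Gamma_{\rm occ}^\sigma}+\beta T_{\rm occ}^\sigma .\tag{7}$$

### C.3 The pointwise rule

Fix an episode $t$ using this rule, and suppress $t$. Define
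$$\overline q_h=q_h^\pi\vee\sup_{f\in\mathcal F^t}f_h,\qquad\overline v_h(s)=\overline q_h(s,\pi_h(s)),\qquad\underline v_h(s)=\underline q_h(s,\pi_h(s)),$$
$$l_h=\mathcal B_h\underline v_{h+1},\qquad r_h=\mathcal B_h\overline v_{h+1},\qquad U_h=r_h-l_h,\qquad\epsilon_h=\sup_{f\in\mathcal F^t}|f_h-(\mathcal Tf)_h|.$$
The *overshoot* at stage $h$ is
$$\rho_h=\big(1\wedge(U_h+2\epsilon_h)-(1+1/H)U_h\big)_+\in[0,1].$$

**Lemma 10.** The interval $[l_h(x),r_h(x)]$ contains $q_h^\star(x)$. It also contains $(\mathcal Tf)_h(x)$ for every $f\in\mathcal F^{t'}$ with $t'\ge t$. Moreover,
$$v^t-o_t\le e\,\mathbb E_\pi\sum_h\rho_h(X_h).$$

*Proof.* For $f\in\mathcal F^t$, greediness for the lower envelope gives
$$\underline v_h(s)\le f_h^\wedge(s)\le f_h(s,\pi_h(s))\le\overline v_h(s).$$
Also $\underline v_h\le v_h^\star\le v_h^\pi\le\overline v_h$. Since $\mathcal B_h$ is monotone, $[l_h,r_h]$ contains $(\mathcal Tf)_h$, $q_h^\star$ and $q_h^\pi$. The confidence sets are nested, which gives the claim for $t'\ge t$.

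Let $W_h=\overline q_h-\underline q_h$. These inclusions imply
$$W_h\le1\wedge(U_h+2\epsilon_h)\le(1+1/H)U_h+\rho_h .$$
By (2), $U_h(x)\le\mathbb E_\pi[W_{h+1}(X_{h+1})\mid X_h=x]$. Unroll, using $v^t-o_t\le W_1(X_1)$ and $(1+1/H)^H\le e$. $\square$

From now on, sums over $t$ run over pointwise episodes, and $\rho_h^t,l_h^t,\dots$ denote values at $X_h^t$. Apply (3) to the per-episode averages of the overshoots and of $q_h^\star(X_h^t)$. The latter average has conditional mean at most $v^t$. We obtain
$$Q_{\rm p}\lesssim\sum_{t,h}\rho_h^t+H\iota,\qquad\sum_{t,h}q_h^\star(X_h^t)\le2HV+H\iota .\tag{8}$$

*Size of an overshoot.* Fix $(t,h)$, drop the indices, and put $\Psi=\sup_{f\in\mathcal F^t}\psi_h^f(X_h^t)$. Item 3 of Assumption 2 gives $\epsilon\le2\sqrt{\gamma\Psi r}+\gamma\Psi$. Since $r\le q^\star+U$ and $4\sqrt{\gamma\Psi U}\le U/H+4H\gamma\Psi$,
$$\rho\le(2\epsilon-U/H)_+\le4\sqrt{\gamma\Psi q^\star}+6H\gamma\Psi .\tag{9}$$

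*Overshoots are anchored.* Suppose $\sqrt r-\sqrt l>5H\sqrt{\gamma\Psi}$. Then $\sqrt{\gamma\Psi}<\sqrt r/5$, so
$$2H\epsilon\le\tfrac{22}5H\sqrt{\gamma\Psi r}\le(\sqrt r-\sqrt l)\sqrt r\le U .$$
Hence $\rho=0$. In other words,
$$\rho>0\ \Longrightarrow\ \sqrt r-\sqrt l\le5H\sqrt{\gamma\Psi}.\tag{10}$$

*Counting.* Fix $h$ and $\omega\le\tau$. Consider the episodes with $\rho_h^t>0$ and $\Psi_h^t\in(\omega,2\omega]$. For each, choose $f^t\in\mathcal F^t$ with $\psi_h^{f^t}(X_h^t)>\omega$.

For two such episodes $i\le t$, Lemma 10 places both $(\mathcal Tf^t)_h(X_h^i)$ and $q_h^\star(X_h^i)$ in $[l_h^i,r_h^i]$. By (10), their square roots differ by at most $5H\sqrt{2\gamma\omega}\le8H\sqrt{\gamma\omega}$. Lemmas 6 and 7 therefore bound the number of these episodes by $7\beta\dim_h^{\rm anc}(\omega)/\omega$.

Sum over $\omega=2^j\sigma$. The levels $j\ge0$ contain at most $7\beta T_{\rm anc}^\sigma$ positive overshoots. As in C.2, the remaining positive overshoots satisfy $\gamma\sum\Psi_h^t\lesssim\Gamma_{\rm anc}^\sigma$. Now (8), (9) and Cauchy–Schwarz give
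$$Q_{\rm p}\lesssim\sqrt{HV\Gamma_{\rm anc}^\sigma}+H\Gamma_{\rm anc}^\sigma+\beta T_{\rm anc}^\sigma .\tag{11}$$

Insert (7) or (11) into (6), and substitute $V=nv^\star+R_n$. Young's inequality absorbs the term $\sqrt{HR_n\Gamma_\bullet^\sigma}$. None of the events used depends on $\sigma$, so Theorem 1 follows. $\square$

## D Proofs for generalised linear models

### D.1 Proof of Proposition 3

Take an anchored sequence with features $\xi_j$. Let $\theta_j$, $w_j$ and $w_\star$ parametrise $f_h^j$, $(\mathcal Tf^j)_h$ and $q_h^\star$. The expected excess loss of witness $j$ at point $i$ is
$$\int_{\langle\xi_i,w_j\rangle}^{\langle\xi_i,\theta_j\rangle}\big(\mu(u)-\mu(\langle\xi_i,w_j\rangle)\big)du=\tfrac12\dot\mu(u_{ij})\langle\xi_i,\theta_j-w_j\rangle^2$$
for some $u_{ij}$ between the limits. Lemma 8 with $\varepsilon^2=2\omega/L$ and $A=\kappa L$ gives the bound for general $\omega$.

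Now let $\omega\le\sigma_0$. Move $\theta_j$ towards $w_j$ until its loss at point $j$ equals $\omega$. This increases none of its losses. For $i\le j$ we then have
$$|\langle\xi_i,\theta_j-w_j\rangle|\le\sqrt{2\kappa\omega}\le1/M,\qquad|\langle\xi_i,w_j-w_\star\rangle|\le16\kappa H\sqrt{\gamma\omega}\le1/M,$$
where the second bound uses the anchor. Since $\log\dot\mu$ is $M$-Lipschitz, $\dot\mu(u_{ij})$ is within a factor $e^2$ of $\dot\mu(\langle\xi_i,w_\star\rangle)$, which does not depend on $j$.

Apply Lemma 8 to the vectors $\sqrt{\dot\mu(\langle\xi_i,w_\star\rangle)/L}\,\xi_i$, with $\varepsilon^2=2\omega/(e^2L)$ and $A=e^4$. $\square$

### D.2 An eluder bound for the sigmoid with a moving target

Let $\mu$ be the sigmoid, and let $D(u,u')$ be the logistic quantity in (4) for the means $\mu(u),\mu(u')$. For every $\bar u$ between $u$ and $u'$,
$$\tfrac1{14}\dot\mu(\bar u)\min\{1,(u-u')^2\}\le D(u,u')\le\tfrac14(u-u')^2\max_{[u,u']}\dot\mu .\tag{12}$$

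To see this, put $\vartheta=\arcsin\sqrt\mu$, so that $\dot\vartheta=\sqrt{\dot\mu}/2$. With $a=|\vartheta(u)-\vartheta(u')|\le\pi/2$, we have $D=4\sin^2(a/2)\in[8a^2/\pi^2,a^2]$. This gives the upper bound. For the lower bound, integrate $\dot\vartheta$ over a subinterval of length $1\wedge|u-u'|$ containing $\bar u$, on which $\dot\mu\ge\dot\mu(\bar u)/e$. The formula also shows that $D$ decreases as $u'$ moves towards $u$.

**Lemma 11.** Let $\alpha\in(0,1/4]$ and $\omega\in(0,\alpha/4]$. For $j\le k$, let $\xi_j\in\mathbb B^d$ and $w_j,\theta_j\in S\mathbb B^d$. Put $D_{ij}=D(\langle\xi_i,w_j\rangle,\langle\xi_i,\theta_j\rangle)$. Suppose that, for all $j$,
$$\sum_{i<j}D_{ij}\le\omega\le D_{jj},\qquad\max_{i\le j}\mu(\langle\xi_i,w_j\rangle)\le1-\alpha .$$
Then $k\lesssim\alpha^{-3}S^2d\,K(d,S)\,(S+\log(1/\omega))$.

*Proof. Reduction to exponential weights.* Move $\theta_j$ towards $w_j$ until $D_{jj}=\omega$. Let $z_j=\langle\xi_j,\theta_j-w_j\rangle$. By (12), there is a point $\zeta_j$ on the segment $[w_j,\theta_j]$ with $4\omega\le\dot\mu(\langle\xi_j,\zeta_j\rangle)z_j^2$.

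For $i\le j$ we have $D_{ij}\le\alpha/4$, and hence $1-\mu(\langle\xi_i,\zeta_j\rangle)\ge\alpha/4$. Since $\dot\mu(u)=e^u(1-\mu(u))^2$, the lower bound in (12) gives
$$D_{ij}\ge\frac{\alpha^2}{896S^2}\,e^{\langle\xi_i,\zeta_j\rangle}\langle\xi_i,\theta_j-w_j\rangle^2 .$$
Set $\eta_j=(\theta_j-w_j)/z_j$. Using $\sum_{i\le j}D_{ij}\le2\omega$, we obtain
$$\sum_{i\le j}e^{\langle\xi_i-\xi_j,\zeta_j\rangle}\langle\xi_i,\eta_j\rangle^2\le A:=448S^2/\alpha^2 .\tag{13}$$
We also have $\langle\xi_j,\eta_j\rangle=1$, $\|\eta_j\|\le R:=S/\sqrt\omega$ and $\langle\xi_j,\zeta_j\rangle\le\log(4/\alpha)$.

*Gaussian averaging.* The weights in (13) depend on $j$. We express them as averages of ratios of weights that do not. For $y\in\mathbb R^d$, let $g_i(y)=\exp(-\|y-\sqrt S\xi_i\|^2/2)$. The Gaussian moment generating function gives
$$\mathbb E_{y\sim\mathcal N(u,I)}\big[g_i(y)/g_j(y)\big]=\exp\big\langle u-\sqrt S\xi_j,\ \sqrt S(\xi_i-\xi_j)\big\rangle .\tag{14}$$
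With $\lambda=e^{-2S}/R^2$, define the following functions of $y$:
$$V_j=\lambda g_1I+\sum_{i\le j}g_i\xi_i\xi_i^\top,\qquad b_j=g_j\,\xi_j^\top V_j^{-1}\xi_j .$$
Since $b_j=1-\det V_{j-1}/\det V_j\le\log(\det V_j/\det V_{j-1})$,
$$\sum_jb_j\le G:=d\log\Big(1+\frac{\sum_ig_i}{d\lambda g_1}\Big).$$

Let $p_j$ be the density of $\mathcal N(u_j,I)$, where $u_j=\sqrt S\xi_j+\zeta_j/\sqrt S$. Cauchy–Schwarz gives $1/b_j\le\eta_j^\top V_j\eta_j/g_j$. By (13) and (14),
$$\int p_j/b_j\le\lambda R^2e^{2S}+A\le2A .$$
Again by Cauchy–Schwarz, $(\sum_j\sqrt{p_j})^2\le G\sum_jp_j/b_j$. Therefore
$$\sum_{i,j}\int\sqrt{p_ip_j}\,/G\le2Ak .$$

The function $\sqrt{p_ip_j}$ equals $e^{-\|u_i-u_j\|^2/8}$ times the density of $\mathcal N((u_i+u_j)/2,I)$. Under that law, (14) gives $\mathbb E[g_m/g_1]\le e^{6S}$ for every $m$. Apply Jensen's inequality to $1/G$ and then to the logarithm:
$$\sum_{i,j}e^{-\|u_i-u_j\|^2/8}\le2Akd\log(1+kR^2e^{8S}/d).\tag{15}$$

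*An energy bound.* We have $\|u_j\|^2\le2S'$, where $S'=S+\log(4/\alpha)$. Append a coordinate to each $u_j$ to place it on the sphere of radius $\sqrt{2S'}$ in $\mathbb R^{d+1}$. This decreases no distance.

For a fixed $u$ and a uniform $u'$ on that sphere, $\|u-u'\|^2/8$ is distributed as $S'Y$ with $Y\sim\mathrm{Beta}(d/2,d/2)$. So the kernel $e^{-\|u-u'\|^2/8}$ has mean $1/K(d,S')$, whatever $u$ is.

This kernel is positive definite. Expanding its quadratic form at the empirical measure minus the uniform measure shows that the left side of (15) is at least $k^2/K(d,S')$. Finally, $K(d,S')\le(4/\alpha)K(d,S)$ because $Y\le1$. Apply (5) to $x=k/d$, using $\log K(d,S)\le S/2$. $\square$

### D.3 Proof of Theorem 4

We use the functions $\psi$ of (4). Fix a stage $h$ and write $\xi_t=\xi_h(X_h^t)$. In each pointwise episode we will choose some $f^t\in\mathcal F^t$. Let $\theta_t$ and $w_t$ parametrise $f_h^t$ and $(\mathcal Tf^t)_h$, and put $z_{it}=1\wedge|\langle\xi_i,\theta_t-w_t\rangle|$.

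*The Poisson model.* Here the upper envelope is not needed. By (2),
$$q_h^\pi-\underline q_h\le P_h(v_{h+1}^\pi-\underline v_{h+1})+(l_h-\underline q_h)_+ .$$
Hence (8) also holds with $\rho_h$ replaced by $\tilde\rho_h=(l_h-\underline q_h)_+$.

When $\tilde\rho_h^t>0$, choose $f^t$ with $l_h^t-f_h^t(X_h^t)\ge\tilde\rho_h^t/2$. Otherwise choose any $f^t\in\mathcal F^t$. Put $p_t=l_h^t\le q_h^\star(X_h^t)$. Since $e^{\langle\xi_t,w_t\rangle}\ge p_t$,
$$\tilde\rho_h^t\le2p_t\big(1-e^{\langle\xi_t,\theta_t-w_t\rangle}\big)_+\le2p_tz_{tt}.$$
For $i<t$, Lemma 10 gives
$$\psi_h^{f^t}(X_h^i)=e^{\langle\xi_i,w_t\rangle}\big(1-e^{\langle\xi_i,\theta_t-w_t\rangle/2}\big)^2\ge p_iz_{it}^2/7 .$$
So Lemma 9 applies with $B=42\beta$. Summing over $h$ and using (8),
$$Q_{\rm p}\lesssim H\Lambda\sqrt{d\beta(V+\iota)}+H\iota .\tag{16}$$
The Poisson bound follows from (6), $\iota\le\beta$ and Young's inequality.

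*The logistic model.* Choose $f^t$ whose absolute Bellman error $\epsilon'$ at $X_h^t$ is at least $\epsilon_h^t/2$. Then $\rho_h^t\le(4\epsilon'-U/H)_+$, where $U=U_h^t$. Put
$$D_t=\psi_h^{f^t}(X_h^t),\qquad p_t=l_h^t\wedge(1-r_h^t),\qquad m=\mu(\langle\xi_t,w_t\rangle)\wedge(1-\mu(\langle\xi_t,w_t\rangle)).$$
We have $p_t\le m\le p_t+U$ and $\dot\mu(\langle\xi_t,w_t\rangle)\in[m/2,m]$. From (4), $\epsilon'\le2\sqrt{mD_t}+D_t$. Three cases cover all possibilities.

- If $U>p_t$, then $4\epsilon'\le8\sqrt{2UD_t}+4D_t\le U/H+36HD_t$.
- If $z_{tt}=1$, then (12) gives $m\le28D_t$, so $4\epsilon'\le48D_t$.
- If $U\le p_t$ and $z_{tt}<1$, then $4\epsilon'\le4emz_{tt}\le22p_tz_{tt}$.

Consequently,
$$\rho_h^t\le22p_tz_{tt}+48HD_t\mathbf 1\{\rho_h^t>0\}.\tag{17}$$
Lemma 10 and (12) give $\psi_h^{f^t}(X_h^i)\ge p_iz_{it}^2/28$ for $i<t$. Since $p_t\le q_h^\star(X_h^t)$, Lemma 9 bounds the total of the first term in (17) as in (16).

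For the second term, $\rho_h^t>0$ forces $(1+1/H)U<1$. Hence $l_h^t+(1-r_h^t)>1/(H+1)$. With $\alpha=1/(4H)$, either $r_h^t\le1-\alpha$ or $l_h^t\ge\alpha$.

Split these episodes into two groups accordingly. By Lemma 10, the first group satisfies the last hypothesis of Lemma 11. The second does so after negating all parameters, which leaves $D$ unchanged.

For $y\in[1/n,2]$, apply Lemmas 6, 7 and 11 with $\omega=\alpha y/8$. The number of episodes with $\rho_h^t>0$ and $D_t>y$ is $O(H^4S^3\Lambda d\beta K(d,S)/y)$. Integrating over $y$,
$$\sum_tD_t\mathbf 1\{\rho_h^t>0\}\lesssim H^4S^3\Lambda^2d\beta K(d,S).$$
Multiply by $48H$, sum over stages, add the result to (16), and conclude as before. $\square$

## E Proofs of the lower bounds

### E.1 Estimates for $K$

Jensen's inequality gives $K\le e^{S/2}$.

Let $T\sim\mathrm{Gamma}(d,1)$ be independent of $Y$, so that $YT\sim\mathrm{Gamma}(d/2,1)$. Jensen's inequality in $T$ gives
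$$1/K\le\mathbb Ee^{-SYT/d}=(1+S/d)^{-d/2}.$$

For $d\ge2$ and $\lambda=1+S/d$, restrict the beta integral to $[0,1/\lambda]$ and rescale. This gives
$$1/K\ge\lambda^{-d/2}\,\mathbb Ee^{-SY/\lambda}\ge(e\lambda)^{-d/2},$$
which completes the proof of (1).

Now let $d\ge3$ and $S\ge4$. For unit vectors $x,y\in\mathbb R^{d-1}$, put
$$a_x=(1,x)/\sqrt2,\qquad\theta_y=S(-1,y)/\sqrt2,\qquad u(x,y)=-\langle a_x,\theta_y\rangle=S\|x-y\|^2/4 .$$
For uniform $y$, the number $\varpi=\mathbb Ee^{-u(x,y)}$ does not depend on $x$. We claim that
$$e^{-S/2}\le\varpi\le S/K(d,S).\tag{18}$$

The left inequality is Jensen's. For the right, $W=\langle x,y\rangle$ has density proportional to $(1-w^2)^{(d-4)/2}$. Let $\tilde{\mathbb E}$ denote expectation under this law tilted by $e^{SW/2}$, and set $m=\tilde{\mathbb E}(1-W^2)$.

Integrating the derivative of $(1-w^2)^{(d-2)/2}e^{Sw/2}$ gives $Sm/2=(d-2)\tilde{\mathbb E}W$. Pairing $w$ with $-w$ gives
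$$\tilde{\mathbb E}W=\tilde{\mathbb E}\big[|W|\tanh(S|W|/2)\big]\ge(1-m)\tanh(S/2).$$
Together these imply $m\ge1/S$. Reweighting the law of $W$ by $1-W^2$ makes $(1-W)/2$ a $\mathrm{Beta}(d/2,d/2)$ variable. Hence $1/K=\varpi m/\mathbb E(1-W^2)\ge\varpi/S$, proving (18).

### E.2 Proof of Proposition 2

Let $\theta_\star=-Se_1/\sqrt2$, so that $\langle a_x,\theta_\star\rangle=-S/2$ for all $x$. With $u=u(x,y)\in[0,S]$, the expected excess log-loss of $\theta_y$ at $a_x$ is
$$k(x,y)=\log\frac{1+e^{-u}}{1+e^{-S/2}}+\mu(-S/2)(u-S/2)\le e^{-u}+\frac S2e^{-S/2}.$$
By (18), its mean over uniform $y$ is at most $S\varpi$. By Pinsker's inequality, $k(x,x)\ge2(1/2-\mu(-2))^2>1/4$.

Draw $\lfloor1/(8S\varpi)\rfloor+1$ independent uniform points $x_j$. By Markov's inequality, each $j$ satisfies $\sum_{i\ne j}k(x_i,x_j)\le1/4$ with probability at least $1/2$. Some realisation therefore has at least $K/(16S^2)$ such indices. Take the corresponding vectors $a_{x_j}$ as the actions.

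At stage one, let all costs be zero and all features be $e_1$. The next state is $s^\circ$ with probability $4\omega$, and another state otherwise. At stage two, the feature is $a$ at $(s^\circ,a)$ and zero elsewhere, and $c_2=\mu(\langle\xi_2,\theta_\star\rangle)$. Let $\mathcal F=\mathcal G$ use all parameters in $S\mathbb B^d$ at each stage.

Second-stage backups equal $c_2$. First-stage backups are constants in $[\mu(-S),\mu(S)]$. So Assumptions 1 and 3 hold, and $v^\star\ge(1-4\omega)/2\ge1/4$.

The action $a_{x_i}$ is uniquely greedy at $s^\circ$ for the parameter $-Sa_{x_i}$. Under that policy, the expected stage-two excess loss of $\theta_{x_j}$ is $4\omega k(x_i,x_j)$. These occupancy measures thus form an eluder sequence at scale $\omega$. $\square$

### E.3 Proof of Theorem 5

The actions are the unit vectors $x\in\mathbb R^{d-1}$. At stage one, action $x$ has feature $a_x$ and cost zero. At stage two there are states $s^\pm$, with features $\pm e_1$ and costs $\mu(\pm S)$. Let $\mathcal F=\mathcal G$ have $f_2=c_2$ and any first-stage parameter in $S\mathbb B^d$.

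In the MDP indexed by the unit vector $y$, action $x$ leads to $s^-$ with probability
$$\frac{\mu(S)-\mu(u(x,y))}{\mu(S)-\mu(-S)}\le1-\mu(u(x,y))\le e^{-u(x,y)},$$
and to $s^+$ otherwise. Then $q_1^\star(s_1,x)=\mu(u(x,y))$, which has parameter $-\theta_y$. Also $\mathcal Tf=q^\star$ for every $f\in\mathcal F$, and $v^\star=1/2$. So both assumptions hold.

Let $k=\min\{n,\lfloor K/(8S)\rfloor\}$ and draw $y$ uniformly. Condition on the algorithm's internal randomness. Let $x_1,\dots,x_k$ be its first-stage actions when every transition leads to $s^+$. These do not depend on $y$.

The probability of seeing $s^-$ in the first $k$ episodes is at most $k\varpi$. By Markov's inequality, the probability that $u(x_t,y)\le1$ for some $t\le k$ is at most $ek\varpi$. By (18), these sum to at most $1/2$. Outside both events,
$$R_n\ge k(\mu(1)-1/2)\ge k/5 .$$
Averaging over $y$ and the internal randomness gives an MDP on which this holds with probability at least $1/2$. $\square$
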